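# Distributed Control of Randomly Coupled Networks: The Robustness Price of Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much normalized coprime factor margin a sparse controller can retain on a network $\mathbf\Psi(s)\Omega$, made of $m$ identical and possibly improper scalar nodes with a uniformly random orthogonal coupling $\Omega$. The control laws are linear, time-invariant and in Network Realization Function form. They have arbitrary order and $L$ freely placed links, where $2m\le L\le m^2$. With probability tending to one, and for large $\rho=m^2/L$, the best margin is $\Theta(1)$, $\rho^{-\Theta(1)}$ or $e^{-\Theta(\sqrt\rho)}$, with constants that depend only on $\mathbf\Psi$. The last case occurs exactly when $\mathbf\Psi$ has both a pole and a zero in the open right half-plane. Control laws with at most one dense hub attain all three rates. For $L\ge Cm\log^2m$, such laws also achieve the margin $e^{-O(\sqrt\rho\log m)}$ for every orthogonal coupling.

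## I. Introduction

### A. Motivation

In a Network Realization Function (NRF) control law [2], each subcontroller computes its command from some measurements and some of the other commands. Sperilă, Oară, Ciubotaru and Sabău [1] design such laws for possibly improper networks through *augmented sparsity*. They replace the network by a surrogate whose coprime factors support the desired pattern, and they let the robustness margin absorb the difference. The surrogate in their example has the form $\mathbf\Psi(s)\Omega$, with $\mathbf\Psi$ scalar and $\Omega$ constant and sparse. If $\Omega$ is dense, how much margin must be given up in order to get down to $L$ links?

Fixed mode theory [3], [4] decides whether a pattern can stabilize a plant, and measures such as [5] quantify the proximity to a fixed mode. Neither detects the loss found here (see Remark III.2). Localization results [6], [7] show that sparse controllers perform well when the plant is itself spatially localized.

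Known performance limitations concern lattices [8], consensus networks [9], strings [10] or a shortage of actuators [11]. In our setting every node is actuated and measured, and the links may be placed after the plant is known. We are not aware of earlier matching bounds on the margin in terms of the number of links alone.

### B. Paper structure and contributions

Section II collects definitions and known tools. Section III-A states the problem and its solution, Theorem III.1. The remaining contributions are as follows:

1. In Section III-B, we prove a waterbed inequality for sparse control laws. It applies to any square network with a blocking zero in the open right half-plane whose inputs are mixed by a random orthogonal matrix.
2. In Section III-C, we deduce a limit on what any surrogate can certify.
3. In Section IV, we construct control laws for $\mathbf\Psi\Omega$ which attain the optimal rates for random $\Omega$, and we give a guarantee for every orthogonal $\Omega$.

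Section V contains an example and Section VI concludes. The proofs are gathered in the Appendix.

## II. Preliminaries

### A. Nomenclature and definitions

Let $\mathbb H$ be the open right half-plane and let $\overline{\mathbb H}$ be its closure, including $\infty$. Transfer function matrices (TFMs) are written in bold. The real-rational ones without poles in $\overline{\mathbb H}$ are called *stable*, and they form the set $\mathcal{RH}_\infty$. The spectral, Frobenius, nuclear and $\mathcal H_\infty$ norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$. The superscript "diag" denotes the diagonal part of a matrix.

A *Haar matrix* is uniformly distributed on the real orthogonal group $O(m)$. The letters $c,C$ denote positive absolute constants, while $c_\Psi,C_\Psi$ depend only on $\mathbf\Psi$. Their values may change from line to line.

### B. NRF control laws and their margin

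Let $\mathbf G=\mathbf N\mathbf M^{-1}$ be a stable normalized right coprime factorization of a possibly improper $m\times m$ TFM. An *NRF law with at most $L$ links* for $\mathbf G$ is a pair $\mathbf Y,\mathbf X\in\mathcal{RH}_\infty^{m\times m}$ such that:

- (i) $\mathbf D:=\mathbf Y\mathbf M-\mathbf X\mathbf N$ has a stable inverse;
- (ii) $\mathbf X$ and $\mathbf Y-\mathbf Y^{\rm diag}$ have at most $L$ nonzero entries in total;
- (iii) $\mathbf Y(\infty)$ and $\mathbf Y^{\rm diag}(\infty)$ are invertible.

As in [1], [2], the law is implemented as
$$\mathbf u=\mathbf\Phi\mathbf u+\mathbf\Gamma\mathbf y,\qquad \mathbf\Phi:=I-(\mathbf Y^{\rm diag})^{-1}\mathbf Y,\qquad \mathbf\Gamma:=(\mathbf Y^{\rm diag})^{-1}\mathbf X,$$
and its TFM is $\mathbf K=(I-\mathbf\Phi)^{-1}\mathbf\Gamma$. This definition covers every doubly coprime factorization and every Youla parameter. Note that $\mathbf K$ itself may be dense.

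The *margin* of the law is
$$b(\mathbf G,\mathbf K):=\big\|\mathbf D^{-1}[\,\mathbf Y\ \ \mathbf X\,]\big\|_\infty^{-1}\in(0,1].\tag{1}$$
Let $\mathcal C^\epsilon_{\mathbf G}$ be the class of networks obtained by adding to $[\mathbf N^\top\ \mathbf M^\top]^\top$ a stable perturbation of norm less than $\epsilon$. The inequality $b\ge\epsilon$ is the usual condition for stabilizing this class; see [12], [13] and Theorem III.1 of [1]. The sensitivity satisfies
$$\mathbf S:=(I-\mathbf K\mathbf G)^{-1}=\mathbf M\mathbf D^{-1}\mathbf Y,\qquad\|\mathbf S\|_\infty\le 1/b(\mathbf G,\mathbf K).\tag{2}$$

Let $b_L(\mathbf G)$ be the supremum of (1) over all NRF laws with at most $L$ links, or $0$ if there are none.

**Remark II.1.** If (i) and (ii) hold, then replacing $\mathbf Y$ by $\mathbf Y+\varepsilon I$ secures (i)–(iii) for all small $\varepsilon>0$, and (1) is continuous in $\varepsilon$. Thus, we may ignore (iii) when bounding $b_L$ from below.

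### C. Known tools

We use the following four facts.

- **(F1)** A Haar matrix satisfies $\mathbb E(\operatorname{tr}\Omega^k)^2\le k+1$ for $1\le k\le m/4$ [14].
- **(F2)** There is an absolute $c_0\in(0,1)$ with the following property. Let $E$ be a uniformly distributed real $m\times r$ matrix with orthonormal columns, and let $\mathcal V\subset\mathbb C^m$ be a fixed subspace of dimension at most $c_0r$. With probability at least $1-2e^{-c_0r}$, we have $\frac12\|x\|\le\sqrt{m/r}\,\|E^\top x\|\le2\|x\|$ on $\mathcal V$. This is the subspace form of the Johnson–Lindenstrauss lemma [15], applied to real and imaginary parts.
- **(F3)** If a measure $\mu$ on the unit circle gives mass at most $a$ to each arc of length $1/\nu$, then $\int|\sum_{t=0}^{\nu-1}c_t\zeta^t|^2d\mu\le C\nu a\sum_t|c_t|^2$. This is the large sieve inequality [16].
- **(F4)** If independent positive semidefinite $m\times m$ matrices have norms at most $a$ and their sum has mean $I$, then the sum is $\succeq\frac12I$ with probability at least $1-me^{-1/(8a)}$ [17].

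## III. Theoretical results

### A. Problem statement

Let $\mathbf\Psi=\mathbf n/\mathbf d\not\equiv0$ be a scalar real-rational function, with $\mathbf n,\mathbf d$ stable, coprime and normalized. For $\Omega\in O(m)$, the network $\mathbf\Psi\Omega$ has the normalized factors $\mathbf M=\mathbf dI$ and $\mathbf N=\mathbf n\Omega$.

With $m^2$ links, a controller can undo $\Omega$ and recover the margin of a single node. We seek the behavior of $b_L(\mathbf\Psi\Omega)$ in terms of the *sparsity factor*
$$\rho:=m^2/L.$$
The answer depends on the type of $\mathbf\Psi$, defined as follows.

| Type | Poles and zeros of $\mathbf\Psi$ | $f(\rho)$ |
|---|---|---|
| I | no pole in $\overline{\mathbb H}$, or no zero in $\overline{\mathbb H}$ | $1$ |
| II | a pole and a zero in $\overline{\mathbb H}$, but not of type III | $\log 2\rho$ |
| III | a pole and a zero in $\mathbb H$ | $\sqrt\rho$ |

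**Theorem III.1.** *There exist sets $\mathcal O_m\subset O(m)$ of Haar measure at least $1-C/\sqrt m$ such that, for every $\mathbf\Psi$ as above, every $\Omega\in\mathcal O_m$ and every integer $L$ with $2m\le L\le m^2$,*
$$c_\Psi f(\rho)-C_\Psi\ \le\ \log\frac1{b_L(\mathbf\Psi\Omega)}\ \le\ C_\Psi f(\rho).\tag{3}$$

*Proof.* See the Appendix. ∎

For type III, a margin independent of $m$ therefore requires a fixed fraction of all $m^2$ links. With a fixed average number (at least two) of links per node, the best margin is $e^{-\Theta(\sqrt m)}$.

### B. The waterbed effect under a link budget

A bound on $\|\mathbf S\|$ ordinarily gives only $\log|\det\mathbf S|\le m\log\|\mathbf S\|$. We show that, for sparse control laws and random couplings, the factor $m$ can essentially be replaced by $\sqrt L$. We begin with a single fixed loop gain.

**Lemma III.1.** *Let $\Omega$ be a Haar matrix, $Z\in\mathbb C^{m\times m}$, $0<\eta\le1$, and let $q$ be a positive integer. Then*
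$$\mathbb E\det\big((I-Z\Omega)(I-Z\Omega)^*+\eta^2I\big)^{-q}\le\eta^{-4q^2}.$$

*Proof.* See the Appendix. ∎

Since the controller is chosen after $\Omega$ is known, we need an estimate that is uniform over all sparse gains. Fix $G_0\in\mathbb C^{m\times m}$ and an integer $L$ with $m\le L\le m^2$. Call a pair of complex $m\times m$ matrices $(\Phi,\Gamma)$ *$L$-sparse* if it has at most $L$ nonzero entries, $\Phi^{\rm diag}=0$ and $I-\Phi$ is invertible. To such a pair we attach
$$\widehat W:=[\,I-\Phi\ \ \ \Gamma G_0\,],\qquad W=[\,A\ \ B\,]:=(\widehat W\widehat W^*)^{-1/2}\widehat W,\qquad Z:=A^{-1}B.\tag{4}$$
Let $\operatorname{dist}(W,W')$ be the minimum of $\|W-VW'\|_F$ over all unitary $V$.

**Lemma III.2.** *Let $0<\eta\le1/32$. The matrices $W$ given by the $L$-sparse pairs supported on a fixed set of $L$ positions can be partitioned into at most $(3\eta^{-3})^L$ cells of diameter at most $2\eta\sqrt m$.*

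*Proof.* See the Appendix. ∎

Define now
$$\Xi_L(G_0,\Omega):=\sup\frac{|\det S|}{\big(32\sqrt\rho\,(1+\|S\|)\big)^{9\sqrt L}},\qquad S:=(I-Z\Omega)^{-1},$$
where the supremum runs over all $L$-sparse pairs for which $S$ exists. This function is lower semicontinuous, and hence measurable.

**Proposition III.1.** *If $\Omega$ is a Haar matrix and $q=\lfloor\sqrt L\rfloor$, then $\mathbb E\,\Xi_L(G_0,\Omega)^{2q}\le4^{-L}$.*

*Proof.* See the Appendix. ∎

Combining this with the Poisson inequality for the sensitivity [18], [19] gives the central result of this section. The nodes need not be identical.

**Theorem III.2.** *Let $\mathbf G_0$ be a possibly improper $m\times m$ real-rational TFM with $\mathbf G_0(z)=0$ for some $z\in\mathbb H$. Let $p_1,\dots,p_k$ be its poles in $\mathbb H$, counted with multiplicity, and set*
$$w:=\sum_{i=1}^k\log\frac{|z+\bar p_i|}{|z-p_i|}.$$
*Let $\Omega$ be a Haar matrix and let $m\le L\le m^2$. With probability at least $1-4^{-L}$, we have that:*

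**(a)** *every NRF law for $\mathbf G_0\Omega$ with at most $L$ links satisfies*
$$w\le9\sqrt L\,\log\big(32\sqrt\rho\,(1+\|\mathbf S\|_\infty)\big);$$

**(b)** $b_L(\mathbf G_0\Omega)\le64\sqrt\rho\ e^{-w/(9\sqrt L)}$.

*Proof.* See the Appendix. ∎

**Remark III.1.** The least singular value of a shifted Haar matrix is studied in [20], and shifted Gaussian determinants are compared with centered ones in [21]. The Gaussian integral used for Lemma III.1 is a standard device for negative moments; see [22]. The proof of Lemma III.2 uses the rank argument for nearly orthogonal vectors described in [23].

### C. Consequences for augmented sparsity

The procedure in Remark III.4 of [1] places the true network in a ball around a surrogate and then stabilizes a ball that is at least as large. The difference between the two radii is the robustness which is left over.

**Corollary III.1.** *Let $\mathbf G\in\mathcal C^{\epsilon'}_{\mathbf G'}$ for an arbitrary surrogate $\mathbf G'$. If an NRF law for $\mathbf G'$ has at most $L$ links and margin at least $\epsilon>\epsilon'$, then $\epsilon-\epsilon'\le2b_L(\mathbf G)$.*

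*Proof.* See the Appendix. ∎

For the type III networks of Theorem III.1, every choice of surrogate, factorization and pattern thus leaves a difference of at most $C_\Psi e^{-c_\Psi\sqrt\rho}$.

**Remark III.2.** These networks are far from having unstable fixed modes. Let $\kappa:=\min_{\overline{\mathbb H}}\max(|\mathbf n|,|\mathbf d|)>0$. After any perturbation of norm less than $\kappa$, one of the two factors is still invertible at each $s\in\overline{\mathbb H}$. Hence one of the diagonal pairs $(I,0)$ and $(0,I)$ makes $\mathbf D(s)$ invertible. The radius $\kappa$ does not depend on $m$.

## IV. Hub procedure for optimal rates

### A. Procedure setup

We let $r$ nodes communicate freely and give each remaining node a single measurement. We say that $U\in O(m)$ has an *$(r,\nu)$-hub* if some matrix $E$, made of $r$ distinct columns of $I$, satisfies
$$\mathcal G:=\sum_{t=0}^{\nu-1}U^{-t}EE^\top U^t\succeq\tfrac12I.\tag{5}$$
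The other columns of $I$ form the matrix $E_\perp$.

**Lemma IV.1.** **(a)** *With probability at least $1-C/\sqrt m$, a Haar matrix has, for every integer $r\in[\sqrt m/2,\,m/2]$, an $(r,\nu)$-hub with $\nu\le Cm/r$.*

**(b)** *For every $\Omega\in O(m)$ and every integer $\nu\in[2,\sqrt m]$, there is a permutation matrix $P$ such that $P\Omega$ has an $(r,\nu)$-hub with $r\le C(m/\nu)\log m$.*

*Proof.* See the Appendix. ∎

### B. The control laws

Let $P$ be a permutation matrix such that $U:=P\Omega$ has an $(r,\nu)$-hub with $r<m$.

*Step 1.* Choose stable scalars with $\mathbf y_0\mathbf d+\mathbf x_0\mathbf n=1$, and set
$$\boldsymbol\lambda:=\mathbf x_0\mathbf n,\qquad\mathbf D_0:=(1-\boldsymbol\lambda)I+\boldsymbol\lambda U,\qquad\mathbf F:=E_\perp^\top\mathbf D_0.$$

*Step 2.* Find stable $\mathbf H_1,\mathbf H_2,\mathbf F^R$ such that
$$\mathbf H_1\mathbf D_0+\boldsymbol\lambda\mathbf H_2E^\top U=I,\qquad\mathbf F\mathbf F^R=I.\tag{6}$$

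*Step 3.* Factor $I-\mathbf F^R\mathbf F=\mathbf T\mathbf\Lambda$, with $\mathbf T\in\mathcal{RH}_\infty^{m\times r}$ inner and $\mathbf\Lambda\in\mathcal{RH}_\infty^{r\times m}$.

*Step 4.* Form
$$\begin{aligned}\mathbf Y&:=\mathbf y_0\big(E_\perp E_\perp^\top+E\mathbf\Lambda\mathbf H_1EE^\top\big),\\ \mathbf X&:=-\mathbf x_0\big(E_\perp E_\perp^\top+E\mathbf\Lambda(\mathbf H_1E+\mathbf H_2)E^\top\big)P.\end{aligned}\tag{7}$$

**Theorem IV.1.** *Let $P\Omega$ have an $(r,\nu)$-hub with $r<m$, and let $L\ge m+2r^2$. Then:*

**(a)** *for every $\mathbf\Psi$, Steps 1–4 can be carried out so as to give $b_L(\mathbf\Psi\Omega)\ge e^{-C_\Psi\nu}$;*

**(b)** *for $\mathbf\Psi$ of type II, a static hub with identical scalar filters gives $b_L(\mathbf\Psi\Omega)\ge(2\nu)^{-C_\Psi}$.*

*Proof.* See the Appendix. ∎

**Corollary IV.1.** *There is an absolute $C_1$ such that, for $m\ge3$, every $\Omega\in O(m)$, every $\mathbf\Psi$ and $C_1m\log^2m\le L\le m^2$,*
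$$b_L(\mathbf\Psi\Omega)\ge e^{-C_\Psi\sqrt\rho\,\log m}.$$

*Proof.* With $C\ge1$ from Lemma IV.1(b), take $\nu=\lceil2C\sqrt\rho\log m\rceil$. For $C_1$ large, we get $2\le\nu\le\sqrt m$, $r\le\sqrt L/2$ and $m+2r^2\le L$. Apply Theorem IV.1(a). ∎

For type III and in this range of $L$, a random coupling is therefore the worst orthogonal one, up to a factor $\log m$ in the exponent.

**Remark IV.1.** Closing simple local loops and then stabilizing from a single station goes back to Corfmat and Morse [24]. Step 3 follows the idea of Tolokonnikov's completion lemma [25]. In Lemma IV.1, the passage from a resolvent bound to observability is that of Burq and Zworski [26], and the sampling step follows Spielman and Srivastava [27].

## V. Numerical example

We evaluate the bounds in closed form for three node models.

For $\mathbf\Psi=s+4$, which is the node model of the surrogate in [1], there is no zero in $\overline{\mathbb H}$. It is of type I, and $m$ high-gain links give $b_m\ge\min_{\overline{\mathbb H}}|\mathbf n|=4/\sqrt{17}>0.97$ for every orthogonal coupling.

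Moving the zero to the origin gives $\mathbf\Psi=s$, which is of type II. Its unconstrained margin is $1/\sqrt2$, while $b_L$ decays polynomially in $\rho$ for $\Omega\in\mathcal O_m$.

Finally, $\mathbf\Psi=(s-7)/(s-1)$ is of type III. Its normalized factors have the denominator $\sqrt2(s+5)$ and the squared Hankel norm $9/10$. By [12], the unconstrained margin is $1/\sqrt{10}>0.31$ for every $m$. Theorem III.2 applies with $w=m\log(4/3)$ and gives, with probability at least $1-4^{-L}$,
$$b_L\le64\sqrt\rho\,(3/4)^{\sqrt\rho/9}.$$
This is below $10^{-9}$ at $\rho=10^6$. The constants have not been optimized, and this particular bound becomes informative only for $\rho$ above roughly $1.2\times10^5$.

## VI. Conclusion

For identical scalar nodes with a random orthogonal coupling, the margin of the best sparse NRF law is constant, polynomially small or stretched-exponentially small in the sparsity factor. The poles and zeros of one node decide which case occurs, and at most one hub is needed to attain each rate. We have not proved matching bounds for non-orthogonal couplings, and we do not know whether the logarithm in Corollary IV.1 is necessary.

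## Appendix

**Proof of Lemma III.1.** The matrix $I-Z\Omega$ has the same singular values as $\Omega^\top-Z$, and $\Omega^\top$ is also a Haar matrix. The expectation therefore equals
$$\pi^{-mq}\int_{\mathbb C^{m\times q}}e^{-\eta^2\|X\|_F^2}\ \mathbb E\,e^{-\|(\Omega-Z)X\|_F^2}\,dX.$$
Fix a real orthogonal projector $\Pi$ of rank $\max(m-2q,0)$. For each $X$, the real and imaginary parts of the columns of $ZX$ span at most $2q$ dimensions. Hence some $O\in O(m)$, independent of $\Omega$, satisfies $\Pi OZX=0$. It follows that $\|(\Omega-Z)X\|_F\ge\|\Pi O\Omega X\|_F$.

Since $O\Omega$ has the law of $\Omega$, the inner expectation is at most $\mathbb Ee^{-\|\Pi\Omega X\|_F^2}$. Integrating over $X$ gives the bound $\mathbb E\det(\Omega^\top\Pi\Omega+\eta^2I)^{-q}\le\eta^{-4q^2}$. ∎

**Proof of Lemma III.2.** We have $\operatorname{dist}(W,W')^2=2m-2\|WW'^*\|_*$. If the distance exceeds $\eta\sqrt m$, the arithmetic–geometric mean (AM–GM) inequality gives $|\det WW'^*|<e^{-\eta^2m/2}$.

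Let $k:=\lceil L/(m\eta^3)\rceil$. The polynomials of degree at most $mk$ in $L$ variables form a space of dimension
$$N=\binom{mk+L}{L}\le\big(e(2+\eta^{-3})\big)^L\le(3\eta^{-3})^L\le e^{L/(2\eta)}\le e^{k\eta^2m/2},$$
where we used $L\ge m$ and $\eta\le1/32$.

Suppose that $W_0,\dots,W_N$ have pairwise distances greater than $\eta\sqrt m$. The matrix $[\det(W_iW_l^*)^k]_{i,l}$ has unit diagonal and off-diagonal entries of modulus less than $1/N$. Its rank is thus $N+1$.

After its rows are rescaled, however, column $l$ lists the values of $\det(\widehat WW_l^*)^k$ at the $N+1$ underlying pairs. This is a polynomial of degree at most $mk$ in the $L$ free entries, so the rank is at most $N$, a contradiction. A maximal separated set therefore has at most $N$ points, and the balls of radius $\eta\sqrt m$ around them yield the cells. ∎

**Proof of Proposition III.1.** For each $\gamma\in\{2,4,8,\dots\}$, set $\eta:=1/(16\gamma\sqrt\rho)$. Apply Lemma III.2 to each of the at most $\binom{2m^2}{L}\le(2e\rho)^L$ supports. In each cell choose $W'=[A'\ B']$ such that $|\det A'|$ is at least half the supremum of $|\det A|$ over the cell. These choices do not depend on $\Omega$.

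Consider a pair with $\gamma/2<1+\|S\|\le\gamma$, and let $W'$ represent its cell. Multiplying $W'$ on the left by a unitary matrix changes neither $Z'$ nor $|\det A'|$. We may thus assume that $\|W-W'\|_F\le2\eta\sqrt m$.

Put $H:=A-B\Omega$ and $H':=A'-B'\Omega$. Since $H^{-1}A=S$ and $H^{-1}B\Omega=S-I$, we have $\|H^{-1}\|=\|H^{-1}W\|\le2\gamma$. Moreover,
$$\big\|[\,H'\ \ \eta A'\,]-[\,H\ \ 0\,]\big\|_F^2\le8\eta^2m+\eta^2m.$$
Hence $\|H^{-1}[\,H'\ \ \eta A'\,]\|_F\le\sqrt m\,(1+6\gamma\eta)$, and AM–GM gives
$$\det(H'H'^*+\eta^2A'A'^*)\le|\det H|^2(1+6\gamma\eta)^{2m}\le|\det H|^2e^{\sqrt L}.$$
Using $|\det S|\le2|\det A'|/|\det H|$ and $H'=A'(I-Z'\Omega)$, we obtain
$$|\det S|^2\le4e^{\sqrt L}\det\big((I-Z'\Omega)(I-Z'\Omega)^*+\eta^2I\big)^{-1}.$$

Note that $32\sqrt\rho\,(1+\|S\|)>1/\eta$, that $q^2\le L$ and that $18q\sqrt L\ge9L$. Raise the last display to the power $q$, sum over the representatives and apply Lemma III.1. The pairs at level $\gamma$ contribute to $\mathbb E\,\Xi_L^{2q}$ at most
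$$\eta^{9L}(2e\rho)^L(3\eta^{-3})^L(4e)^L\eta^{-4L}=(24e^2\rho\eta^2)^L\le(0.7\gamma^{-2})^L.$$
The sum over $\gamma$ is at most $(0.7/3)^L\le4^{-L}$. ∎

**Proof of Theorem III.2.** Let $\mu$ be the Poisson measure of $z$ on the imaginary axis, and write $\Xi(\omega):=\Xi_L(\mathbf G_0(j\omega),\Omega)$. By Proposition III.1, Tonelli's theorem and Markov's inequality, $\int\Xi^{2q}d\mu\le1$ with probability at least $1-4^{-L}$. On this event, Jensen's inequality gives $\int\log\Xi\,d\mu\le0$.

For any NRF law with at most $L$ links, the pair $(\mathbf\Phi(j\omega),\mathbf\Gamma(j\omega))$ is $L$-sparse for all but finitely many $\omega$. Therefore
$$\int\log|\det\mathbf S|\,d\mu\le9\sqrt L\log\big(32\sqrt\rho\,(1+\|\mathbf S\|_\infty)\big).$$
By (2), $\det\mathbf S$ is stable and vanishes at the $p_i$, which are the zeros of $\det\mathbf M$ in $\mathbb H$. Also, $\mathbf N(z)=0$ implies $\mathbf S(z)=I$. Divide $\det\mathbf S$ by the Blaschke product of the $p_i$. The log-modulus of the quotient is subharmonic and equals $w$ at $z$, so the integral above is at least $w$. This proves (a). Point (b) follows from $1+\|\mathbf S\|_\infty\le2/b$. ∎

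**Proof of Corollary III.1.** Let $\mathbf M_1,\mathbf N_1$ be the perturbed factors of $\mathbf G'$ which represent $\mathbf G$. By the small gain theorem, $\mathbf D_1:=\mathbf Y\mathbf M_1-\mathbf X\mathbf N_1$ has a stable inverse and $\|\mathbf D_1^{-1}[\mathbf Y\ \mathbf X]\|_\infty\le1/(\epsilon-\epsilon')$.

In particular, these factors are coprime. They thus equal the normalized factors of $\mathbf G$ times a stably invertible $\mathbf R$ with $\|\mathbf R\|_\infty\le1+\epsilon'\le2$. Since $\mathbf D^{-1}=\mathbf R\mathbf D_1^{-1}$, we get $b(\mathbf G,\mathbf K)\ge(\epsilon-\epsilon')/2$. ∎

**Proof of Lemma IV.1.** To prove point (a), we may take $m$ large. Put $C_0:=24/c_0$, $h:=\lceil C_0m/r\rceil$ and $h_0:=3C_0\sqrt m\ge h$. By (F1) and the Cauchy–Schwarz and Markov inequalities, the event
$$\sum_{1\le k\le h_0}|\operatorname{tr}\Omega^k|\le m$$
has probability at least $1-C/\sqrt m$. The Fejér kernel $\sum_{|k|<h}(1-|k|/h)e^{jk\vartheta}$ is nonnegative, and it is at least $4h/\pi^2$ for $|\vartheta|\le\pi/h$. Summing its translates over the eigenvalues shows that, on this event, every arc of length $2\pi/h$ contains at most $8m/h$ eigenvalues.

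Let $E$ consist of the first $r$ columns of $I$. Replacing $(\Omega,E)$ by $(O\Omega O^\top,OE)$, for an independent Haar matrix $O$, preserves both (5) and the spectrum. We may thus treat $E$ as uniform and independent of $\Omega$.

Divide the circle into $h$ equal arcs. The spectral subspace of any three consecutive arcs has dimension at most $c_0r$. The conclusion of (F2) therefore holds on all of these subspaces, except with probability $2he^{-c_0r}$. These probabilities sum, over $r$, to at most $C/\sqrt m$.

Given $|\zeta|=1$, index the arcs by $i\in(-h/2,h/2]$, with $\zeta$ in arc $0$. Decompose $x=x_0+\sum_{|i|\ge2}x_i$ spectrally, where $x_0$ belongs to the arcs $-1,0,1$. For $|i|\ge2$ we have $\|(\Omega-\zeta I)x_i\|\ge2|i|\,\|x_i\|/h$. Cauchy–Schwarz then gives $\sum_{|i|\ge2}\|x_i\|\le h\|(\Omega-\zeta I)x\|$. By (F2), $\|x_0\|\le2\sqrt{m/r}\,\|E^\top x\|+4\sum_{|i|\ge2}\|x_i\|$. Hence
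$$\|x\|\le2\sqrt{m/r}\,\|E^\top x\|+5h\|(\Omega-\zeta I)x\|.\tag{8}$$

Let $\nu:=50h$ and let $v$ be a unit vector. Apply (8) to $x(\zeta):=\sum_{t=0}^{\nu}\sin(\pi t/\nu)\zeta^{-t}\Omega^tv$ and take $L^2$ norms in $\zeta$. Parseval's identity yields
$$\sqrt{\nu/2}\le2\sqrt{m/r}\,(v^*\mathcal Gv)^{1/2}+5h\pi/\sqrt\nu.$$
Thus $v^*\mathcal Gv\ge0.03\,\nu r/m\ge1$, which proves (a).

To prove point (b), let $P$ be a uniformly random permutation matrix, $U:=P\Omega$, and $R(z):=(I-zU)^{-1}$ for $|z|<1$. For $i\ne k$, partition $U$ with the indices $\{i,k\}$ in the first block. The corresponding $2\times2$ block of $R$ is $(I-\theta)^{-1}$, where
$$\theta:=zU_{11}+z^2U_{12}(I-zU_{22})^{-1}U_{21}.$$
For each $x_1$ there is an $x_2$ such that $zU$ maps $(x_1,x_2)$ to $(\theta x_1,x_2)$. Comparing norms gives $\|\theta\|\le|z|$. Eliminating the index $k$ in the same way gives $R_{ii}=1/(1-g_i)$, with $g_i$ analytic and $|g_i|\le\|\theta\|$.

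Swapping rows $i$ and $k$ of $U$ preserves its law and swaps the rows of $\theta$. Since $|\det(I-\theta)|\le4$, it follows that
$$\mathbb E|g_i|^2\le\mathbb E\|\theta\|_F^2=2\,\mathbb E\big(|\theta_{12}|^2+|\theta_{21}|^2\big)\le32\,\mathbb E\big(|R_{ik}|^2+|R_{ki}|^2\big).$$
Let $\sigma:=1-1/\nu$ and let $a_i$ be the mean of $|g_i|^2$ on $|z|=\sigma$. The mean of $\|R\|_F^2$ on this circle is $m/(1-\sigma^2)\le m\nu$. Summing over $i\ne k$ gives $\mathbb E\sum_ia_i\le128\nu$. Fix a $P$ for which $\sum_ia_i\le128\nu$.

Let $e_i$ be the $i$th column of $I$ and let $T_i:=\sum_{t<\nu}U^{-t}e_ie_i^\top U^t$. We claim that
$$\|T_i\|\le C(1+\nu a_i).$$
This is clear if $a_i\ge1/4$, since $\|T_i\|\le\nu$. Otherwise, put $\tau:=\sigma(1-4a_i)$. Cauchy–Schwarz, applied to the Taylor series of $g_i$, gives $|g_i|\le1/2$ on $|z|=\tau$. Hence $2\operatorname{Re}R_{ii}-1\le3$ on that circle.

The function $2\operatorname{Re}R_{ii}-1$ is the Poisson integral of the spectral measure of $U$ at $e_i$. Each arc of length $1/\nu\le1-\tau$ therefore has mass at most $C(1-\tau)\le C(1/\nu+4a_i)$. Since $\|T_i\|$ is the maximum of $\|\sum_tc_tU^{-t}e_i\|^2$ over unit vectors $(c_t)$, the claim follows from (F3).

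We now have $\sum_i\|T_i\|\le C(m+\nu^2)\le Cm$, along with $\sum_iT_i=\nu I$ and $\|T_i\|\ge1$. Select each index independently with probability
$$p_i:=\min\{1,\ 16\log(2m)\|T_i\|/\nu\}\ge1/\nu.$$
Apply (F4) to the selected matrices $T_i/(\nu p_i)$, after splitting the deterministic ones into small pieces. Their sum is $\succeq\frac12I$ with probability greater than $1/2$. By Markov's inequality, at most $2\sum_ip_i\le C(m/\nu)\log m$ indices are selected with probability at least $1/2$. Some selection has both properties, and it satisfies (5) because $\nu p_i\ge1$. ∎

**Proof of Theorem IV.1.** To prove point (a), put $J:=I-U$, so that $\mathbf D_0=I-\boldsymbol\lambda J$. By (5),
$$I=\sum_{t<\nu}U^{-1}\mathcal G^{-1}U^{-t}E\,E^\top U(I-J)^t.$$
Expanding the powers and multiplying on the left by $J^\nu$ gives $J^\nu=\sum_{t<\nu}R_tE^\top UJ^t$, with real matrices satisfying $\|R_t\|\le2\cdot4^\nu$. Let $\mathbf\Sigma_t:=\sum_{i<t}\boldsymbol\lambda^iJ^i$. Then $\boldsymbol\lambda^tJ^t=I-\mathbf\Sigma_t\mathbf D_0$, and so
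$$I=\mathbf\Sigma_\nu\mathbf D_0+\sum_{t<\nu}\boldsymbol\lambda^{\nu-t}R_tE^\top U\,(I-\mathbf\Sigma_t\mathbf D_0).$$
Since $\nu-t\ge1$, collecting terms gives the first identity in (6). The matrices $\mathbf H_1,\mathbf H_2$ are polynomials in $\boldsymbol\lambda$, of norm at most $e^{C_\Psi\nu}$.

Conjugating (5) by $U^{\nu-1}$ shows that it also holds for $U^\top$. Repeating the argument and transposing gives $\mathbf D_0\mathbf H_3+\boldsymbol\lambda UE\mathbf H_4=I$, with the same bounds. Since $\boldsymbol\lambda UE=\mathbf D_0E-(1-\boldsymbol\lambda)E$, we may take $\mathbf F^R:=(\mathbf H_3+E\mathbf H_4)E_\perp$.

The matrix $I-\mathbf F^R\mathbf F$ is an idempotent of rank $r$ over the principal ideal domain $\mathcal{RH}_\infty$. It therefore factors as $\mathbf T\mathbf\Lambda$ with $\mathbf\Lambda\mathbf T=I_r$. Normalizing $\mathbf T$ by a stably invertible spectral factor makes it inner. Then $\|\mathbf\Lambda\|_\infty=\|I-\mathbf F^R\mathbf F\|_\infty\le e^{C_\Psi\nu}$.

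The pair (7) has at most $m+2r^2$ links. By (6),
$$\mathbf D=\mathbf d\mathbf Y-\mathbf n\mathbf X\Omega=E_\perp\mathbf F+E\mathbf\Lambda(I-\mathbf H_1E_\perp\mathbf F).$$
Using $\mathbf F^R\mathbf F+\mathbf T\mathbf\Lambda=I$, direct multiplication shows that
$$\mathbf D^{-1}=\mathbf F^RE_\perp^\top+\mathbf TE^\top+\mathbf T\mathbf\Lambda\mathbf H_1E_\perp E_\perp^\top.$$
Thus $\mathbf D^{-1}$, $\mathbf Y$ and $\mathbf X$ are stable, with norms at most $e^{C_\Psi\nu}$. Remark II.1 completes the proof of (a).

To prove point (b), we first use the hub to open a spectral gap at $-1$. Partition $U$ with the hub in the first block. For a real vector $x=(0,x_2)$, we have
$$\|E^\top U^tx\|=\|E^\top(U^t-(-I)^t)x\|\le t\|(I+U)x\|.$$
By (5), $\frac12\|x\|^2\le\frac{\nu^3}3\|(I+U)x\|^2=\frac{2\nu^3}3x_2^\top(I+U_{22})x_2$. Hence $\|(I+U_{22})^{-1}\|\le2\nu^3$.

The matrix $Q:=U_{11}-U_{12}(I+U_{22})^{-1}U_{21}$ is orthogonal, because $U$ maps $(x_1,x_2)$ to $(Qx_1,-x_2)$ when $x_2=-(I+U_{22})^{-1}U_{21}x_1$. Let $V$ be block-diagonal, with blocks $Q^\top$ and $I$. The Schur complement of $I+U_{22}$ in $I+VU$ is $2I$, so $\|(I+VU)^{-1}\|\le(1+2\nu^3)^2/2$. Every eigenvalue $\zeta$ of $VU$ therefore satisfies
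$$|\zeta|=1,\qquad|1+\zeta|\ge2\varepsilon,\qquad\varepsilon:=1/(9\nu^6).\tag{9}$$

It now suffices to find stable scalars $\mathbf x_1,\mathbf y_1$, of norm at most $\varepsilon^{-C_\Psi}$, such that
$$|\mathbf y_1\mathbf d+\zeta\mathbf x_1\mathbf n|\ge\varepsilon^3/8\ \text{ on }\overline{\mathbb H},\ \text{ for all }\zeta\text{ satisfying (9)}.\tag{10}$$
Indeed, the pair $\mathbf Y=\mathbf y_1I$, $\mathbf X=-\mathbf x_1VP$ then has at most $m+r^2$ links. The matrix $\mathbf D=\mathbf y_1\mathbf dI+\mathbf x_1\mathbf nVU$ is normal, so it has a stable inverse of norm at most $8\varepsilon^{-3}$.

Requirement (10) is symmetric in $\mathbf n$ and $\mathbf d$, so we may assume that $\mathbf n$ has no zero in $\mathbb H$. Let $\boldsymbol\phi(s)$ be the sum of $1/(s-j\omega_i)$ over the distinct zeros $j\omega_i$ of $\mathbf n$ on the imaginary axis, plus $s$ if $\mathbf n(\infty)=0$. Let $k$ be the largest multiplicity of these zeros, including the one at infinity. Then $\operatorname{Re}\boldsymbol\phi\ge0$ on $\mathbb H$, and both $\boldsymbol\phi\mathbf n$ and $\mathbf n^{-1}(1+\boldsymbol\phi)^{-k}$ are stable. For $0<\delta<1$ and $v:=\delta\boldsymbol\phi$, define
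$$\alpha:=\frac{v(1+\varepsilon v)}{(1+v)^2},\qquad\beta:=\frac{v+\varepsilon}{(1+v)^2},\qquad\mathbf y_1:=\mathbf y_0\alpha,\qquad\mathbf x_1:=\frac{\beta}{\mathbf n\,(1+\delta v)^k}.$$
On $\mathbb H$ we have $|\alpha|\le\min(1,|v|)$, $|\beta|\le\min(1,1/|v|)$ and $|1+\delta v|\ge\delta^2|1+\boldsymbol\phi|$. Consequently,
$$|\mathbf y_1|\le C_\Psi,\qquad|\mathbf x_1|\le C_\Psi\delta^{-2k},\qquad|\mathbf y_1\mathbf d-\alpha|=|\alpha\mathbf x_0\mathbf n|\le C_\Psi\delta,\qquad|\mathbf x_1\mathbf n-\beta|\le k\delta.$$

Write $\zeta=\xi^2$ with $\operatorname{Re}\xi=|1+\zeta|/2\ge\varepsilon$, and choose $a\ge1$ with $a+1/a=2\operatorname{Re}\xi/\varepsilon$. Then
$$(1+v)^2(\alpha+\zeta\beta)=\varepsilon\,(v+a\xi)(v+\xi/a).$$
For $t>0$, taking real parts of $v+t\xi$ and of $\bar\xi+t/v$ shows that $|v+t\xi|\ge\varepsilon\max(t,|v|)$. The right-hand side above thus has modulus at least $\varepsilon^3\max(1,|v|^2)$, which gives $|\alpha+\zeta\beta|\ge\varepsilon^3/4$. Choosing $\delta=c_\Psi\varepsilon^3$ proves (10). ∎

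**Proof of Theorem III.1.** We may take $m$ large, since $\mathcal O_m$ may be empty for bounded $m$. Let $\mathcal O_m$ consist of the matrices which satisfy the conclusion of Lemma IV.1(a) and for which $\Xi_L(I,\Omega)\le1$ whenever $2m\le L\le m^2$. By Proposition III.1 and Markov's inequality, its measure is at least $1-C/\sqrt m$.

We first prove the right inequality in (3). For type I, one of the pairs $(\mathbf Y,\mathbf X)=(I,0)$ and $(0,I)$ satisfies (i) and (ii). Its margin is $\min_{\overline{\mathbb H}}|\mathbf d|>0$ or $\min_{\overline{\mathbb H}}|\mathbf n|>0$, respectively. For types II and III, take $r=\lfloor\sqrt L/2\rfloor$, so that $m+2r^2\le L$. Lemma IV.1(a) gives $\nu\le C\sqrt\rho$, and Theorem IV.1 applies with $P=I$.

The left inequality is trivial for type I. For the other types, consider any NRF law with at most $L$ links and margin $b$. Map $\overline{\mathbb H}$ onto the closed unit disc by $s\mapsto(s-1)/(s+1)$. In this coordinate, let $z\ne p$ be zeros of $\mathbf n$ and $\mathbf d$, respectively. For interior points, write $\varrho(z,p):=|z-p|/|1-\bar pz|$.

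For type III, choose both points in the interior. Then $\mathbf S(z)=I$ and $\mathbf S(p)=0$, so $\det\mathbf S$ has a zero of order at least $m$ at $p$. The maximum principle gives $\|\det\mathbf S\|_\infty\ge\varrho(z,p)^{-m}$. At all but finitely many frequencies, the scalar $\mathbf\Psi$ can be absorbed into $\Gamma$. Hence $\Xi_L(I,\Omega)\le1$ implies
$$\sqrt\rho\,\log\frac1{\varrho(z,p)}\le9\log\big(32\sqrt\rho\,(1+\|\mathbf S\|_\infty)\big).\tag{11}$$
Together with (2), this gives $\log(1/b)\ge c_\Psi\sqrt\rho-C_\Psi$.

For type II, let $\ell\ge1$ be a Lipschitz constant of $\mathbf n$ and $\mathbf d$ on the closed disc. Set
$$\delta:=\frac b{4\ell},\qquad z':=(1-\delta)z,\qquad p':=(1-\delta)p,\qquad\mathbf n':=\mathbf n-\mathbf n(z'),\qquad\mathbf d':=\mathbf d-\mathbf d(p').$$
Each factor has moved by at most $b/4$. By (1) and a Neumann series, $\mathbf D':=\mathbf d'\mathbf Y-\mathbf n'\mathbf X\Omega$ is invertible on the closed disc, and $\mathbf S':=\mathbf d'\mathbf D'^{-1}\mathbf Y$ has norm at most $3/b$.

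This is the sensitivity of $(\mathbf n'/\mathbf d')\Omega$, and it satisfies $\mathbf S'(z')=I$ and $\mathbf S'(p')=0$. The derivation of (11) did not use real coefficients, so it applies to $\mathbf S'$. Moreover,
$$\log\frac1{\varrho(z',p')}\ge\frac{1-\varrho(z',p')^2}2=\frac{(1-|z'|^2)(1-|p'|^2)}{2\,|1-\overline{p'}z'|^2}\ge\frac{\delta^2}8.$$
We obtain $b^2\le C_\Psi\rho^{-1/2}\log(128\sqrt\rho/b)$. Either $b\le\rho^{-1/2}$, or this logarithm is at most $\log(128\rho)$. In both cases $b\le C_\Psi\rho^{-1/5}$, which completes the proof. ∎
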